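\documentclass[12pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Orth}{Orth}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Su}{\overline S}
\newcommand{\Sl}{\underline S}
\newcommand{\Risk}{\mathcal R}

\begin{document}
\title{Why Orthogonalize after Preconditioning?\\ Momentum-Free Preconditioned Muon Attains a Trimmed-Variance Rate under Elliptical Minibatch Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
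\maketitle

\begin{abstract}
Curvature-aware variants of Muon whiten the gradient and then orthogonalize it. The quadratic model that motivates the first operation gives no reason for the second. We give a statistical reason, for exact orthogonalization without momentum. The gradient noise is assumed to be additive and, after Kronecker whitening, orthogonally invariant. No moments are assumed. When the preconditioner is accurate up to a constant factor and the dimension is large enough, we prove that the convergence rate is governed by a quantile of the singular values of the noise in place of its variance. For an $m\times n$ layer with $m\ge n$, and minibatch noise made of rank-one Gaussian terms with arbitrary scales, the method behaves as if any fixed fraction below one of the $n$ largest examples had been deleted from every batch. We also prove that no algorithm using minibatch gradients does better, up to a constant, than deleting $n+1$ examples. For well-conditioned whitened losses and Pareto scales of index $p<2$, the two bounds match. In asymptotic risk, exact Newton preconditioning with norm clipping, row normalization or an entrywise nonlinearity is then worse by a factor of order $n^{2/p-1}$. Finally, on a quadratic with condition number $\kappa_0$, omitting either whitening or orthogonalization multiplies the asymptotic risk by $\Omega(\kappa_0)$. When row and column scaling suffices for whitening, the preconditioner can be found from $O(\log m)$ gradients and stored in $m+n$ numbers.
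\end{abstract}

\section{Introduction}

Muon \cite{muon} trains a weight matrix by stepping along the polar factor of its gradient or momentum. A recent family of optimizers applies this step in a preconditioned space. MALT, proposed by Wu, Dong, Sun and Ma \cite{malt}, does so with one diagonal preconditioner on each side. Mousse \cite{mousse}, FISMO \cite{fismo} and Newton--Muon \cite{newtonmuon} use dense factors.

The design of MALT rests on a distinction between two obstacles, which also appears in \cite{polargrad}. Preconditioning is meant to treat \emph{curvature anisotropy}, and orthogonalization is meant to treat \emph{gradient anisotropy}, an unbalanced singular spectrum. Two things remain unexplained. First, once the local quadratic model has been whitened, its exact minimizer is a plain gradient step, so orthogonalizing that step can only make it worse on the model. Second, the guarantee in \cite{malt} is weaker than those known for Muon, and so it does not show that the combination achieves anything that one operation alone cannot.

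We identify a setting in which the combination is optimal among all algorithms and neither half is. The starting point is that each example contributes a rank-one matrix to the gradient of a linear layer. A few unusually large examples then contaminate every entry of the minibatch gradient, but only a few of its singular values. Orthogonalization caps their influence without seeing the individual examples. This works well if the affected directions are spread evenly over the space, so that each direction is clean in most batches. Under anisotropy they fall on the same directions every time, and whitening is what spreads them out.

All results concern exact orthogonalization without momentum, and additive noise that is orthogonally invariant after whitening. The contributions are the following.
\begin{itemize}
\item \textbf{Convergence without moments.} With a constant-factor preconditioner and a large enough dimension, the noise enters the rate only through a quantile of its singular values. This holds for smooth nonconvex losses and for Polyak--{\L}ojasiewicz losses (Theorems~\ref{thm:nonconvex} and~\ref{thm:pl}). The remaining singular values can be arbitrarily large.

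\item \textbf{A matching limit for all algorithms.} For minibatch noise with Gaussian directions, the rate depends on the variance left after deleting the largest $\lfloor(1-2\theta)n\rfloor$ examples, for any fixed $\theta\in(0,1/2]$ (Corollary~\ref{cor:batch}). No algorithm can improve on deleting $n+1$ by more than a constant (Theorem~\ref{thm:lower}). For well-conditioned whitened losses, the method is therefore minimax optimal up to a constant whenever these two trimmed variances are comparable.

\item \textbf{Both operations are needed.} In asymptotic risk, orthogonalizing an exactly whitened gradient never costs more than a factor of three, while the usual robust alternatives can discard only two examples per batch (Theorem~\ref{thm:risk}). On one explicit quadratic, those alternatives and unpreconditioned Muon all lose a factor $\Omega(\kappa_0)$, and the exponent $1/8$ of MALT loses $\Omega(\kappa_0^{3/4})$ (Theorem~\ref{thm:both}).

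\item \textbf{A lightweight preconditioner.} Averages of the logarithms of row and column norms recover the Jacobi scaling up to a constant from logarithmically many gradients, for every noise law in the model (Proposition~\ref{prop:calib}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Muon under gradient noise.}
General convergence bounds for Muon and MALT depend on a variance \cite{shen,malt} or on a lower moment of the noise \cite{sfyraki}. They deteriorate when a few singular values of the noise grow. More specific analyses treat the mean polar step under Gaussian noise \cite{chen}, high-dimensional least squares \cite{paquette}, and the extra variance that orthogonalization creates near an optimum \cite{xie}. Parshakova, Gower and Orenstein \cite{parshakova} derive whitening from a matrix normal model and combine it with Muon.

\medskip
\noindent\textbf{Robust stochastic approximation.}
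Applying a bounded nonlinearity to a noisy gradient is a classical idea, as is comparing nonlinearities by their asymptotic covariance \cite{tsypkin,pj}. Symmetry of the noise is known to allow much weaker moment assumptions \cite{jakovetic,novikov}. Whitening, taking a sign and mapping back is the transformation--retransformation principle for multivariate medians \cite{chakraborty,hr}. A bound on how much a robust procedure can lose against the mean goes back to Hodges and Lehmann \cite{hl}. We use these ideas. What is specific to matrices is that the number of outliers tolerated \emph{inside one observation} grows with $n$.

\medskip
\noindent\textbf{Most relevant work.}
Jiang, Semenov and Stich \cite{jiang} use spectral clipping to suppress low-rank spikes in gradient noise, so the observation that a spectral nonlinearity resists such spikes is not new. To our knowledge, the trimmed-variance rate, the lower bound for all algorithms, and the need to whiten before orthogonalizing in order to obtain this rate are new. One step of our proof is the infinitesimal form of Li's bound for the polar factor under multiplicative perturbations \cite{li}.

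\section{Preconditioned Muon under Minibatch Noise}

\subsection{Motivation}
Let $m\ge n$; the other case follows by transposition. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $|Y|=(Y^\top Y)^{1/2}$. For a thin SVD $Y=U\Sigma V^\top$, the matrix $\Orth(Y)=UV^\top$ has $n$ orthonormal columns. Unless a dependence is indicated, $C,C_0,C_1,\dots$ are universal constants.

We minimize $f(X)=\varphi(AXB)$ over $X\in\R^{m\times n}$. The invertible matrices $A\in\R^{m\times m}$ and $B\in\R^{n\times n}$ carry the curvature anisotropy, and $Z=AXB$ is the whitened variable. A gradient call at $X_t$ returns
\begin{equation}\label{eq:oracle}
G_t=A^\top\big(\nabla\varphi(Z_t)+\Xi_t\big)B^\top .
\end{equation}
The noise thus has the same Kronecker factors as the curvature, which is the premise of preconditioning with gradient statistics. Given symmetric positive definite $L$ and $R$, preconditioned Muon is
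\begin{equation}\label{eq:update}
X_{t+1}=X_t-\eta_t\,L\,\Orth(LG_tR)\,R .
\end{equation}

\subsection{Minibatch Noise in the Preconditioned Space}
The main example is a batch of $K\ge n+2$ examples,
\begin{equation}\label{eq:batch}
\Xi=\sum_{b=1}^K s_b\,u_bv_b^\top,\qquad u_b\sim N(0,I_m),\quad v_b\sim N(0,I_n).
\end{equation}
The Gaussian vectors are independent of each other and of the scales $s_1\ge\dots\ge s_K>0$. The scales may be fixed or have any joint law, and they include the factor $1/K$. Different calls use independent copies. At the optimum, \eqref{eq:batch} is exactly the whitened gradient of multi-output least squares with Gaussian features and Gaussian label noise whose magnitude varies between examples.

Define the \emph{trimmed variance}
\[
S_k=\sum_{b>k}s_b^2 .
\]
Given the scales, $S_k$ is the variance of an entry of $\Xi$ after the $k$ largest examples are deleted. Let $\Su_k$ be the smallest number with $\Pr(S_k\le\Su_k)\ge3/4$, and let $\Sl_k=1/\E[1/S_k]$. Both equal $S_k$ when the scales are fixed. Conditionally on the scales and the $v_b$, the rows of $\Xi$ are independent $N(0,\Gamma)$ vectors, where
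\[
\Gamma=\sum_b s_b^2\,v_bv_b^\top .
\]

\subsection{Lightweight Diagonal Preconditioner}
Averages of squared row norms need not settle when the noise has no second moment. Algorithm~\ref{alg} averages their logarithms. It takes the difference of two gradients at the same point to remove the signal.

\begin{algorithm}[t]
\caption{Calibrated MALT}\label{alg}
\begin{algorithmic}[1]
\Require $X_0$, calibration length $N$, learning rates $\eta_t$. Set $l=0_m$ and $r=0_n$.
\For{$N$ rounds}
\State Draw independent gradients $G,G'$ at $X_0$ and set $Y=G-G'$.
\State $l_i\gets l_i+\frac1N\log\|Y_{i:}\|^2$ and $r_j\gets r_j+\frac1N\log\|Y_{:j}\|^2$ for all $i,j$.
\EndFor
\State Subtract from each of $l$ and $r$ the mean of its entries.
\State $L\gets\Diag(e^{-l/2})$, \ $R\gets\Diag(e^{-r/2})$.
\For{$t=0,\dots,T-1$}
\State $X_{t+1}\gets X_t-\eta_tL\Orth(LG_tR)R$.
\EndFor
\end{algorithmic}
\end{algorithm}

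\subsection{Relation to Existing Optimizers}
\noindent\textbf{Relation to MALT.}
The direction \eqref{eq:update} and the use of row and column norms come from \cite{malt}. Algorithm~\ref{alg} uses geometric means and the exponent $1/2$ in place of arithmetic means and the exponent $1/8$. It also freezes the statistics, and it omits momentum and grafting.

\medskip
\noindent\textbf{Relation to dense preconditioners.}
Theorems~\ref{thm:nonconvex} and~\ref{thm:pl} do not require $L$ and $R$ to be diagonal. They apply to any fixed factors that whiten approximately. If $\varphi$ is an isotropic quadratic and the whitening is exact, deleting $\Orth$ from \eqref{eq:update} gives the stochastic Newton method.

\section{Convergence Analysis}

\begin{assumption}[Lower boundedness and smoothness]\label{as:smooth}
The function $\varphi$ is differentiable, $\varphi^\star=\inf\varphi$ is finite, and $\varphi(Z+H)\le\varphi(Z)+\ip{\nabla\varphi(Z)}{H}+\frac\beta2\|H\|^2$ for all $Z,H$.
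\end{assumption}
If $\varphi$ is $\ell$-smooth in the Frobenius norm, one can take $\beta=n\ell$. Let $\Delta>0$ be an upper bound on $\varphi(Z_0)-\varphi^\star$.

\begin{assumption}[Elliptical noise]\label{as:noise}
There are $\theta\in(0,1/2]$ and $\sigma>0$ such that, conditionally on the past, the following hold. The matrix $\Xi_t$ has rank $n$ almost surely. It has the same law as $U\Xi_tV$ for all orthogonal $U,V$. With probability at least $1/2$, at least $\theta n$ of its singular values are at most $\sigma$.
\end{assumption}

\begin{assumption}[Approximate whitening]\label{as:white}
The preconditioners satisfy $\|AL\|\le1$, $\|RB\|\le1$ and $\sigma_{\min}(AL)\,\sigma_{\min}(RB)\ge\kappa^{-1/2}$. Moreover $m\ge C_1\kappa^2/\theta^2$.
\end{assumption}
Here $\kappa$ bounds the condition number that remains after preconditioning. Multiplying $L$ or $R$ by a positive number only rescales the learning rate, so the first two inequalities are a normalization. Let $\widehat A$ be $A$ with its columns scaled to unit length, and let $\widehat B$ be $B$ with its rows scaled to unit length.

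\begin{proposition}\label{prop:calib}
Let $m\ge2$, and let the noise at $X_0$ be i.i.d., orthogonally invariant and almost surely nonzero. If $N\ge C\log(2m/\delta)$, then with probability at least $1-\delta$ the preconditioners of Algorithm~\ref{alg}, multiplied by deterministic constants, satisfy the first three inequalities of Assumption~\ref{as:white} with
$\kappa=16\cond(\widehat A)^2\cond(\widehat B)^2$.
\end{proposition}
In particular $\kappa=16$ for all diagonal $A$ and $B$. From now on put
\[
c=\frac{\theta^4}{2560\,\kappa^2}.
\]

\begin{theorem}\label{thm:nonconvex}
Under Assumptions~\ref{as:smooth}--\ref{as:white}, the iteration \eqref{eq:update} with $\eta_t=\sqrt{2\Delta/(\beta T)}$ satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla\varphi(Z_t)\|_F\le\Big(\frac{2\beta\Delta\sigma^2}{c^2T}\Big)^{1/4}+\Big(\frac{2\beta\Delta}{c^2T}\Big)^{1/2}.
\]
\end{theorem}
With $\beta=n\ell$, the leading term is the usual rate of SGD with the variance $\E\|\Xi\|_F^2$ replaced by $n\sigma^2$. For $\theta=1/2$, the median singular value of the noise takes the place of the root mean square.

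\begin{theorem}\label{thm:pl}
Suppose in addition that $\|\nabla\varphi\|_F^2\ge2\mu(\varphi-\varphi^\star)$ with $0<\mu\le\beta$. For even $T$, set
\[
\tau=\frac{32C_0\beta}{c^2\mu},\qquad \bar\sigma=\max\Big\{\sigma,\frac{\tau\sqrt{2\mu\Delta}}{T}\Big\},\qquad \eta_t=\frac{4\bar\sigma}{c\mu\,\big(\tau+(t-T/2)_+\big)} .
\]
Then the last iterate satisfies
\[
\E\varphi(Z_T)-\varphi^\star\le\frac{4\tau\sigma^2}{\mu T}+8\Delta\Big(\frac\tau T\Big)^3 .
\]
\end{theorem}

\begin{corollary}\label{cor:batch}
Let $\theta\in(0,1/2]$ and $k=\lfloor(1-2\theta)n\rfloor$. The minibatch noise \eqref{eq:batch} satisfies Assumption~\ref{as:noise} with $\sigma^2=4m\Su_k/\theta$. Hence, in the setting of Theorem~\ref{thm:pl} with $\beta=n\ell$,
\[
\E\varphi(Z_T)-\varphi^\star\le C(\theta,\kappa)\Big[\frac\ell\mu\cdot\frac{mn\,\Su_k}{\mu T}+\Delta\Big(\frac{n\ell}{\mu T}\Big)^3\Big].
\]
\end{corollary}
Neither this bound nor the learning rate depends on the $k$ largest scales in a batch. The next theorem shows that the number of examples that can be ignored is essentially $n$.

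\begin{theorem}\label{thm:lower}
Let $\varphi(Z)=\frac\mu2\|Z-Z^\star\|_F^2$, and let the noise be \eqref{eq:batch} with $\Sl_{n+1}>0$. Consider any adaptive, randomized algorithm that knows $A$, $B$, $\mu$ and the law of the scales, makes $T$ calls to \eqref{eq:oracle}, and returns $\widehat Z$. For every $\omega>0$,
\[
\sup_{Z^\star\in[-\omega,\omega]^{m\times n}}\E\varphi(\widehat Z)\ge\frac{mn}{6\mu T/\Sl_{n+1}+2\pi^2/(\mu\omega^2)} .
\]
\end{theorem}
For large $T$ the right side is asymptotic to $mn\Sl_{n+1}/(6\mu T)$. So when $\kappa$, $\ell/\mu$ and $\Su_k/\Sl_{n+1}$ are bounded and $\theta$ is fixed, preconditioned Muon attains the minimax rate up to a constant. For scales with an abrupt drop near the $n$-th largest example, the last ratio can be large, and we do not claim constant-factor optimality.

\section{Comparison of Update Rules}

\subsection{Settings}
We now compare update rules on $\varphi(Z)=\frac12\|Z-Z^\star\|_F^2$ with the noise \eqref{eq:batch}, assuming $\Sl_{n+1}>0$. A rule is an odd map $\psi$ applied to the whitened gradient, with $\E\|\psi(\Xi)\|_F^2<\infty$. Its linear response and \emph{asymptotic risk} are
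\begin{equation}\label{eq:risk}
\mathcal J(H)=\E\big[\psi(\Xi)\,\ip{\Xi\Gamma^{-1}}{H}\big],\qquad \Risk(\psi)=\E\|\mathcal J^{-1}\psi(\Xi)\|_F^2 ,
\end{equation}
with $\Risk=\infty$ if $\mathcal J$ is singular. For bounded $\psi$, differentiating the conditional Gaussian density shows that $\mathcal J$ is the derivative of $H\mapsto\E\psi(H+\Xi)$ at zero. The interchange with the expectation is justified by $\E\|\Gamma^{-1}\|<\infty$ (Lemma~\ref{lem:info}).

This is the standard criterion in stochastic approximation. Under the regularity conditions of \cite{pj}, $\Risk(\psi)$ is the trace of the limiting covariance of $\sqrt T$ times the error of the averaged iterate. The results of this section are statements about \eqref{eq:risk}. A fixed invertible linear map applied \emph{after} $\psi$ does not change $\Risk$.

Call $\psi$ \emph{elementary} if it commutes with signed permutations of the rows and of the columns, and has one of these forms:
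\begin{itemize}
\item[(i)] $\psi(G)=\Diag(d(G))\,G$ for an arbitrary function $d$ of the whole matrix;
\item[(ii)] each row of $\psi(G)$ depends only on the same row of $G$, or likewise for columns.
\end{itemize}
This class contains the Newton step, its clipping or normalization in any unitarily invariant norm, row or column normalization, signs, and entrywise clipping.

\subsection{Orthogonalization after Exact Whitening}

\begin{theorem}\label{thm:risk}
For every law of the scales with $\Sl_{n+1}>0$:
\begin{itemize}
\item[(a)] $\Risk(\Orth)\le n(m+n+1)\,\E S_0$. This is at most three times the risk $mn\,\E S_0$ of the Newton rule $\psi(G)=G$.
\item[(b)] If $m\ge C_1/\theta^2$, then $\Risk(\Orth)\le C(\theta)\,mn\,\Su_k$ for $k=\lfloor(1-2\theta)n\rfloor$.
\item[(c)] Every elementary rule has $\Risk(\psi)\ge mn\,\Sl_2/3$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:pareto}
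Let the numbers $Ks_b$ be the order statistics of i.i.d.\ Pareto variables with tail $x^{-p}$ for $x\ge1$, where $0<p<2$. Let $n\ge 8/p+2$ and $K\ge2n+3$. Then, up to constants depending only on $p$,
\[
\Su_{\lfloor n/2\rfloor}\lesssim\frac1K\Big(\frac Kn\Big)^{2/p-1}\lesssim\Sl_{n+1},\qquad \Sl_2\gtrsim\frac1K\,K^{2/p-1}.
\]
\end{corollary}
For these scales Corollary~\ref{cor:batch} matches Theorem~\ref{thm:lower}. Every elementary rule is worse than orthogonalization by a factor of order at least $n^{2/p-1}$, so the advantage grows with the width of the layer.

\subsection{Orthogonalization without Full Whitening}

Let $n\ge16$ be divisible by four, $m\ge\max\{n,16C_1\}$, and $\kappa_0\ge1$. Take $A=I$. Let $B$ be diagonal, with $n/4$ entries equal to $1$ and the others equal to $\kappa_0^{-1/2}$. The Hessian of $f$ then has condition number $\kappa_0$. Let a batch have $n/2$ scales equal to $\sqrt{\kappa_0/n}$ and $2n$ scales equal to $1/\sqrt{2n}$.

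At the optimum, the expected squared row norms of $G$ are equal and the expected squared column norms are proportional to $B_{jj}^2$. Raising these statistics to the power $-\alpha$ gives, up to a constant, the rule
\[
\psi_\alpha(G)=\Orth(GB^{1-2\alpha})\,B^{1-2\alpha}.
\]
The case $\alpha=0$ is momentum-free Muon. The case $\alpha=1/8$ is momentum-free, undamped MALT with its statistics replaced by these expectations. Its grafting factor is constant here, because $\|OR\|_F=\|R\|_F$ whenever $O$ has orthonormal columns.

\begin{theorem}\label{thm:both}
On this instance, every elementary rule has $\Risk\ge\kappa_0\,mn/12$, and
\[
\Risk(\psi_\alpha)\ge\kappa_0^{1-2\alpha}\,mn/C\quad(0\le\alpha\le1/2),\qquad \Risk(\psi_{1/2})\le C\,mn .
\]
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Rule & Whitening & Orthogonalization & $\Risk/(mn)$\\
\midrule
Newton, or any elementary rule & exact & no & $\Omega(\kappa_0)$\\
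Muon, with any fixed scaling afterwards & none & yes & $\Omega(\kappa_0)$\\
MALT direction, exponent $1/8$ & partial & yes & $\Omega(\kappa_0^{3/4})$\\
MALT direction, exponent $1/2$ & exact & yes & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Asymptotic risk on the instance of Theorem~\ref{thm:both}. Since $S_{n+1}\ge1/2$, Theorem~\ref{thm:lower} shows that the last row has the optimal order.}
\end{table}

For a linear method, a preconditioner has no effect on $\Risk$. Placed inside the orthogonalization, it changes the amount of data needed for a given accuracy by an unbounded factor.

\section{Conclusion}
Under additive elliptical noise, whitening and orthogonalization together let an optimizer ignore almost $n$ examples in each batch, and no method that sees only minibatch gradients can ignore substantially more. This gives a precise sense in which the two operations in MALT are complementary. The analysis assumes symmetric noise that shares the Kronecker factors of the curvature, an exact polar factor, no momentum, and learning rates tuned to the problem constants. It does not cover skewed noise or a fixed number of Newton--Schulz steps, and we have not tested how well the noise model describes language model training.

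\begin{thebibliography}{99}\small
\bibitem{malt} T. Wu, H. Dong, Y. Sun, Z. Ma. MALT: Lightweight curvature-aware Muon via diagonal preconditioning. arXiv:2608.05088, 2026.
\bibitem{muon} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.
\bibitem{mousse} Y. Zhang et al. Mousse: Rectifying the geometry of Muon with curvature-aware preconditioning. arXiv:2603.09697, 2026.
\bibitem{fismo} C. Xu, W. Yan, Y.-J. A. Zhang. FISMO: Fisher-structured momentum-orthogonalized optimizer. arXiv:2601.21750, 2026.
\bibitem{newtonmuon} Z. Du, W. Su. The Newton--Muon optimizer. arXiv:2604.01472, 2026.
\bibitem{polargrad} T. T.-K. Lau, Q. Long, W. Su. PolarGrad: A class of matrix-gradient optimizers from a unifying preconditioning perspective. arXiv:2505.21799, 2025.
\bibitem{shen} W. Shen, R. Huang, M. Huang, C. Shen, J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025.
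\bibitem{sfyraki} M.-E. Sfyraki, J.-K. Wang. Lions and Muons: Optimization via stochastic Frank--Wolfe. arXiv:2506.04192, 2025.
\bibitem{chen} X. Chen, B. Li, L. Wang, P. Lu. When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728, 2026.
\bibitem{paquette} E. Paquette et al. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.
\bibitem{xie} X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
\bibitem{parshakova} T. Parshakova, R. M. Gower, P. Orenstein. Stochastic optimization methods through statistical whitening. arXiv:2610.24839, 2026.
\bibitem{tsypkin} B. T. Polyak, Ya. Z. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. \emph{Automation and Remote Control}, 1979.
\bibitem{pj} B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
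\bibitem{jakovetic} D. Jakoveti\'c et al. Nonlinear gradient mappings and stochastic optimization: A general framework with applications to heavy-tail noise. \emph{SIAM J. Optim.}, 2023.
\bibitem{novikov} G. Novikov, D. Steurer, S. Tiegel. Robust mean estimation without moments for symmetric distributions. \emph{NeurIPS}, 2023.
\bibitem{chakraborty} B. Chakraborty, P. Chaudhuri. On a transformation and re-transformation technique for constructing an affine equivariant multivariate median. \emph{Proc. Amer. Math. Soc.}, 1996.
\bibitem{hr} T. P. Hettmansperger, R. H. Randles. A practical affine equivariant multivariate median. \emph{Biometrika}, 2002.
\bibitem{hl} J. L. Hodges, E. L. Lehmann. The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.}, 1956.
\bibitem{jiang} X. Jiang, A. Semenov, S. U. Stich. Enhancing LLM training via spectral clipping. arXiv preprint, 2026.
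\bibitem{li} R.-C. Li. Relative perturbation bounds for the unitary polar factor. \emph{BIT}, 1997.
\bibitem{meckes} E. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.
\bibitem{gill} R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1995.
\bibitem{hmt} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. \emph{SIAM Review}, 2011.
\end{thebibliography}

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:nonconvex}}

Write $g_t=\nabla\varphi(Z_t)$ and $P_t=AL\Orth(LG_tR)RB$. Then $Z_{t+1}=Z_t-\eta_tP_t$ and $\|P_t\|\le1$, so
\begin{equation}\label{eq:descent}
\varphi(Z_{t+1})\le\varphi(Z_t)-\eta_t\ip{g_t}{P_t}+\tfrac\beta2\eta_t^2 .
\end{equation}
Take SVDs $AL=U_1DU_2$ and $RB=V_1EV_2$. By orthogonal equivariance of the polar factor,
\[
P_t=U_1D\,\Orth\!\big(D\,U_1^\top(g_t+\Xi_t)V_2^\top E\big)\,EV_2 .
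\]
The matrix $U_1^\top\Xi_tV_2^\top$ has the same conditional law as $\Xi_t$. Lemma~\ref{lem:align} below, applied to $U_1^\top g_tV_2^\top$, therefore gives
\begin{equation}\label{eq:align}
\E_t\ip{g_t}{P_t}\ge c\,h_t,\qquad h_t:=\min\big\{\|g_t\|_F^2/\sigma,\ \|g_t\|_F\big\},
\end{equation}
where $\E_t$ conditions on the past. Summing \eqref{eq:descent} yields $\frac1T\sum_t\E h_t\le c^{-1}\sqrt{2\beta\Delta/T}$. Since $\|g_t\|_F\le\sqrt{\sigma h_t}+h_t$, Jensen's inequality completes the proof. \qed

\begin{lemma}\label{lem:align}
Let $\Xi$ satisfy Assumption~\ref{as:noise}. Let $D,E\preceq I$ be positive diagonal matrices whose smallest entries $d,e$ satisfy $de\ge\kappa^{-1/2}$. If $m\ge C_1\kappa^2/\theta^2$, then for every fixed $g$,
\[
\E\big\langle DgE,\ \Orth\big(D(g+\Xi)E\big)\big\rangle\ge c\,\frac{\|g\|_F^2}{\max\{\sigma,\|g\|\}} .
\]
\end{lemma}

\begin{proof}
Put $Y=D\Xi E$, $\tilde g=DgE$, $O=\Orth(Y)$ and $\rho=\max\{\sigma,\|g\|\}$. By duality of the operator and nuclear norms, every $\widetilde O$ with $\|\widetilde O\|\le1$ satisfies
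\begin{equation}\label{eq:dual}
\ip{\tilde g}{\Orth(\tilde g+Y)}\ge\|\tilde g+Y\|_*-\|Y\|_*\ge\ip{\tilde g+Y}{\widetilde O}-\|Y\|_* .
\end{equation}
We construct $\widetilde O$ by turning $O$ toward $\tilde g$ in the directions where the noise is small.

\emph{Step 1: the test matrix.} Define the contractions
\[
S=(I+Y^\top Y/\sigma^2)^{-1},\qquad S'=(I+YY^\top/\sigma^2)^{-1},\qquad Q=OS .
\]
They satisfy $O^\top S'=SO^\top$ and $\||Y|S\|\le\sigma/2$. For a matrix $H$ with $\|H\|\le1$, let
\[
W=S'HS-QH^\top Q=(S'H-QH^\top O)\,S .
\]
The factor in parentheses has Frobenius norm at most $2\|H\|_F$. Also
\[
\Omega:=O^\top W=S(O^\top H-H^\top O)S
\]
is skew-symmetric, and $\||Y|\Omega\|\le\sigma$. Thus $(O+W)^\top(O+W)=I+W^\top W$. Set
\[
M=I-(I+W^\top W)^{-1/2},\qquad \widetilde O=(O+W)(I-M).
\]
Then $\widetilde O$ has orthonormal columns and $0\preceq M\preceq\frac12W^\top W$.

We have $\ip YO=\|Y\|_*$ and $\ip YW=\tr(|Y|\Omega)=0$. If $w_i$ are the singular values of $W$, those of $(O+W)M$ are $\sqrt{1+w_i^2}-1\le w_i^2/2$. Hence
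\[
\ip{\tilde g}{(O+W)M}\le2\|g\|\,\|H\|_F^2 .
\]
Moreover,
\[
\ip{Y}{(O+W)M}=\tr(|Y|M)+\tr(|Y|\Omega M)\le\tfrac12\big\|W|Y|^{1/2}\big\|_F^2+\sigma\tr M\le3\sigma\|H\|_F^2 ,
\]
where we used $\|S|Y|S\|\le\sigma/2$. Substituting in \eqref{eq:dual},
\begin{equation}\label{eq:pointwise}
\ip{\tilde g}{\Orth(\tilde g+Y)}\ge\ip{\tilde g}{O}+\ip{\tilde g}{W}-5\rho\|H\|_F^2 .
\end{equation}
For $H=\gamma\tilde g$ the middle term is
\begin{equation}\label{eq:gain}
\ip{\tilde g}{W}=\gamma\big[\tr(\tilde g^\top S'\tilde gS)-\tr(\tilde g^\top Q\tilde g^\top Q)\big].
\end{equation}

\emph{Step 2: the first trace.} By invariance we may write $\Xi=U\Sigma V^\top$, where $U$ and $V$ are Haar orthogonal matrices, $\Sigma$ is an $m\times n$ diagonal matrix, and the three are independent. Fix $\Sigma$ with at least $\theta n$ singular values at most $\sigma$. Let $S_0,S_0'$ be defined like $S,S'$ with $\Xi$ in place of $Y$. Then
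\[
S^{-1}\preceq E\big(E^{-2}+\Xi^\top\Xi/\sigma^2\big)E\preceq e^{-2}ES_0^{-1}E ,
\]
so $ESE\succeq e^2S_0$. Likewise $DS'D\succeq d^2S_0'$. The matrix $S_0$ depends only on $V$, and $S_0'$ only on $U$. Their traces are at least $\theta n/2$ and $m-n+\theta n/2\ge\theta m/2$. Therefore
\begin{equation}\label{eq:first}
\E\tr(\tilde g^\top S'\tilde gS)\ge\frac1\kappa\E\tr(g^\top S_0'gS_0)=\frac{\tr S_0'\,\tr S_0}{\kappa\,mn}\|g\|_F^2\ge\frac{\theta^2}{4\kappa}\|g\|_F^2 .
\end{equation}

\emph{Step 3: the second trace.} Changing the sign of a row or column of $\Xi$ preserves its law and changes the same sign in $Q$. Distinct entries of $Q$ are thus uncorrelated, and
\[
\E\tr(\tilde g^\top Q\tilde g^\top Q)=\sum_{i,j}\tilde g_{ij}^2\,\E Q_{ij}^2 .
\]
Fix $V$ as well, and move $U$ along $e^{t\Lambda}U$ with $\Lambda$ skew-symmetric. Then $\dot Y=FY$, where $F=D\Lambda D^{-1}$ and $\|F\|_F\le\sqrt\kappa\|\Lambda\|_F$. Work in singular bases of $Y$, with singular values $y_1,\dots,y_n>0$. Differentiating $Y=O|Y|$ gives
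\[
\dot O_{kl}=\frac{F_{kl}y_l-F_{lk}y_k}{y_k+y_l}\quad(k\le n),\qquad \dot O_{kl}=F_{kl}\quad(k>n),
\]
so $\|\dot O\|_F\le\sqrt2\|F\|_F$. Also $\dot S=-SY^\top(F+F^\top)YS/\sigma^2$ has norm $\|\dot S\|_F\le\|F\|_F/2$. It follows that $\|\dot Q\|_F\le2\sqrt\kappa\|\Lambda\|_F$, whatever $\Sigma$ is.

On each of the two components of the orthogonal group, $Q_{ij}$ has mean zero: change the signs of row $i$ and of one other row. The Poincar\'e inequality on $SO(m)$ states that a smooth function whose gradient has Frobenius norm at most $a$ has variance at most $Ca^2/m$ \cite[Chapter 5]{meckes}. Hence $\E Q_{ij}^2\le4C\kappa/m$. With $C_1$ large enough, this gives
\begin{equation}\label{eq:second}
\E\tr(\tilde g^\top Q\tilde g^\top Q)\le\frac{\theta^2}{8\kappa}\|g\|_F^2 .
\end{equation}

\emph{Step 4: conclusion.} Let $a=\theta^2/(8\kappa)$. For $\Sigma$ as in Step 2 take $H=\gamma\tilde g$ with $\gamma=a/(10\rho)$, so that $\|H\|\le1$. For other $\Sigma$ take $H=0$. By symmetry $\E[O\mid\Sigma]=0$. The first case has probability at least $1/2$, so \eqref{eq:pointwise}--\eqref{eq:second} bound the expectation below by
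\[
\tfrac12\big(a\gamma-5\rho\gamma^2\big)\|g\|_F^2=\frac{a^2}{40\rho}\|g\|_F^2=\frac c\rho\|g\|_F^2 .\qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{thm:pl} and Corollary~\ref{cor:batch}}

Assumption~\ref{as:noise} also holds with $\bar\sigma$ in place of $\sigma$. Put
\[
\chi=\frac\beta\mu\ge1,\qquad x_t=\frac{2\mu(\varphi(Z_t)-\varphi^\star)}{\bar\sigma^2},\qquad w_t=\frac{2\mu\eta_t}{\bar\sigma},\qquad \zeta_t=\frac{\ip{g_t}{P_t}}{\bar\sigma}.
\]
Minimizing the smoothness bound over $H$ gives $\|g_t\|_*^2\le2\beta(\varphi(Z_t)-\varphi^\star)$. Together with \eqref{eq:descent} and \eqref{eq:align}, this yields
\[
x_{t+1}\le x_t+d_t,\qquad d_t=-w_t\zeta_t+\frac{\chi w_t^2}4,\qquad |\zeta_t|\le\sqrt{\chi x_t},\qquad \E_t\zeta_t\ge c\min\{x_t,\sqrt{x_t}\}.
\]
Use the increasing potential $\Phi(x)=\cosh\sqrt x-1$. Direct differentiation gives
\[
\Phi'(x)\le\tfrac12\cosh\sqrt x,\qquad \Phi''(x)\le\frac{C\cosh\sqrt x}{1+x},\qquad \Phi'(x)\min\{x,\sqrt x\}\ge\tfrac12\Phi(x).
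\]
Suppose $\chi w_t^2\le1$. Then $x_t+d_t$ lies between $(\sqrt{x_t}-w_t\sqrt\chi/2)^2$ and $(\sqrt{x_t}+w_t\sqrt\chi/2)^2$, so its square root is within $1/2$ of $\sqrt{x_t}$. Also $d_t^2\le2\chi w_t^2(1+x_t)$. Taylor's theorem gives, for a universal $C_0\ge1$,
\[
\E_t\Phi(x_{t+1})\le\big(1-\tfrac12cw_t\big)\Phi(x_t)+C_0\chi w_t^2\big(1+\Phi(x_t)\big).
\]
This defines the constant $C_0$ in the theorem.

The schedule has $w_t=8/(c\,i_t)$ with $i_t=\tau+(t-T/2)_+$. Thus $C_0\chi w_t\le c/4$, which implies $\chi w_t^2\le1$. With $\Phi_t=\E\Phi(x_t)$ we obtain
\[
\Phi_{t+1}\le\Big(1-\frac2{i_t}\Big)\Phi_t+\frac{2\tau}{i_t^2}.
\]
The choice of $\bar\sigma$ ensures $\sqrt{x_0}\le T/\tau$, so $\Phi_{T/2}\le e^{-T/\tau}e^{\sqrt{x_0}}+1\le2$. From then on $\Phi_t\le2\tau/i_t$ by induction, because $(i-1)/i^2\le1/(i+1)$. Since $x\le2\Phi(x)$, we get $\E x_T\le8\tau/T$. Equivalently $\E\varphi(Z_T)-\varphi^\star\le4\tau\bar\sigma^2/(\mu T)$, which proves Theorem~\ref{thm:pl}.

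For the corollary, orthogonal invariance and full rank are immediate. Let $\Xi'=\sum_{b>k}s_bu_bv_b^\top$. Given the scales, $\E\|\Xi'\|_F^2=mnS_k$. By Markov's inequality, $\|\Xi'\|_F^2\le4mn\Su_k$ with probability at least $9/16$. Let $j=\lceil\theta n\rceil$. Since $\Xi-\Xi'$ has rank at most $k$, on that event
\[
\sigma_{k+j}(\Xi)^2\le\sigma_j(\Xi')^2\le\|\Xi'\|_F^2/j\le4m\Su_k/\theta .
\]
This bounds $n-k-j+1\ge\theta n$ singular values. \qed

\section{Proof of Theorem~\ref{thm:lower}}

The $t$-th whitened gradient is $\mu Z_t-Y_t$, where $Y_t=\mu Z^\star-\Xi_t$. The output is therefore a randomized function of the i.i.d.\ matrices $Y_1,\dots,Y_T$, however the queries are chosen. Give the algorithm the matrices $\Gamma_t$ as well. Their law does not depend on $Z^\star$. Given $\Gamma_t$, the rows of $Y_t$ are independent Gaussians with covariance $\Gamma_t$. By Lemma~\ref{lem:info} below, the Fisher information about $Z^\star_{ij}$ is
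\[
\mu^2T\,\E(\Gamma^{-1})_{jj}\le3\mu^2T/\Sl_{n+1}.
\]
Draw the entries of $Z^\star$ independently from the density $\omega^{-1}\cos^2(\pi z/2\omega)$ on $[-\omega,\omega]$, whose Fisher information is $\pi^2/\omega^2$. The van Trees inequality \cite{gill} states that the Bayes squared error of a scalar parameter is at least the reciprocal of the sum of the information in the data and in the prior. Apply it to each entry, conditionally on the others. Summing and multiplying by $\mu/2$ proves the theorem. \qed

\begin{lemma}\label{lem:info}
If $\nu_1\ge\nu_2\ge\dots\ge0$ is a finite sequence and the $z_j$ are independent standard Gaussians, then
\begin{equation}\label{eq:chi}
\E\frac1{\sum_j\nu_jz_j^2}\le\frac3{\sum_{j\ge3}\nu_j}.
\end{equation}
Moreover, $\E(\Gamma^{-1})_{jj}\le3/\Sl_{n+1}$ for every $j$.
\end{lemma}

\begin{proof}
Grouping the terms in threes gives $\sum_j\nu_jz_j^2\ge\sum_i\nu_{3i}\xi_i$, where each $\xi_i$ is $\chi^2_3$ and $\E[1/\xi_i]=1$. By convexity of $1/x$, the left side of \eqref{eq:chi} is at most $1/\sum_i\nu_{3i}$. Since $3\sum_i\nu_{3i}\ge\sum_{j\ge3}\nu_j$, \eqref{eq:chi} follows.

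Condition on the scales and let $D_s=\Diag(s_1,\dots,s_K)$. Then $\Gamma=V^\top D_s^2V$ for a $K\times n$ standard Gaussian matrix $V$. Let $z$ be its $j$-th column, and let $\Pi$ be the orthogonal projector onto the span of the other columns of $D_sV$. The Schur complement formula gives
\[
1/(\Gamma^{-1})_{jj}=z^\top\big(D_s^2-D_s\Pi D_s\big)z .
\]
The matrix in parentheses is positive semidefinite and independent of $z$. It differs from $D_s^2$ by a matrix of rank $n-1$, so by interlacing its eigenvalues satisfy $\nu_i\ge s_{i+n-1}^2$. Hence $\sum_{i\ge3}\nu_i\ge S_{n+1}$. Apply \eqref{eq:chi} and average over the scales.
\end{proof}

\section{Proofs of Theorem~\ref{thm:risk} and Corollary~\ref{cor:pareto}}

If $\psi$ commutes with signed permutations of rows and columns, so does $\mathcal J$. Sign changes make $\mathcal J$ diagonal in the basis of matrix entries, and permutations make its diagonal constant. So $\mathcal J$ is multiplication by a scalar $J$, and
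\begin{equation}\label{eq:scalar}
J=\frac{\E\ip{\psi(\Xi)}{\Xi\Gamma^{-1}}}{mn},\qquad \Risk(\psi)=\frac{\E\|\psi(\Xi)\|_F^2}{J^2}.
\end{equation}

\noindent\emph{Part (a).} For $\psi=\Orth$ we have $mnJ=\E\tr(|\Xi|\Gamma^{-1})$. Condition on $\Gamma$ and work in its eigenbasis, with eigenvalues $\lambda_j$. Gaussian moments give
\[
\E(|\Xi|^2)_{jj}=m\lambda_j,\qquad \E(|\Xi|^4)_{jj}=m\lambda_j\big((m+1)\lambda_j+\tr\Gamma\big).
\]
By H\"older's inequality, every measure on $[0,\infty)$ satisfies $\int y\ge(\int y^2)^{3/2}/(\int y^4)^{1/2}$. Applied to the expected spectral measure of $|\Xi|$ at the $j$-th basis vector, this gives
\[
\frac{\E|\Xi|_{jj}}{\lambda_j}\ge\frac m{\sqrt{(m+1)\lambda_j+\tr\Gamma}} .
\]
Average over $j$ and $\Gamma$, using Jensen's inequality and $\E\tr\Gamma=n\E S_0$. We get $J\ge((m+n+1)\E S_0)^{-1/2}$, and $\Risk(\Orth)=n/J^2$.

\medskip
\noindent\emph{Part (b).} Apply Lemma~\ref{lem:align} with $D=E=I$, $\kappa=1$ and the value of $\sigma$ in Corollary~\ref{cor:batch}. Letting $g\to0$ gives $J\ge c/\sigma$, so $\Risk(\Orth)\le n\sigma^2/c^2$.

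\medskip
\noindent\emph{Part (c).} Let $\nu=\sum_bs_b^2z_b^2$ with independent standard Gaussians $z_b$. By \eqref{eq:chi}, $\E[1/\nu]\le3/\Sl_2$. By \eqref{eq:scalar} it suffices to prove
\begin{equation}\label{eq:elem}
mnJ^2\le\E\|\psi(\Xi)\|_F^2\;\E[1/\nu].
\end{equation}
In case (i), write the $i$-th row of $\Xi$ as $w_i^\top\Gamma^{1/2}$, with $w_i$ standard Gaussian and independent of $\Gamma$. Then $mnJ=\E\sum_id_i(\Xi)\|w_i\|^2$, and Cauchy--Schwarz gives
\[
(mnJ)^2\le\E\|\psi(\Xi)\|_F^2\cdot m\,\E\frac{\|w_1\|^4}{w_1^\top\Gamma w_1}.
\]
Given $w_1$, the ratio $w_1^\top\Gamma w_1/\|w_1\|^2$ has the law of $\nu$. The last expectation is therefore $n\E[1/\nu]$, which proves \eqref{eq:elem}.

In case (ii), suppose that $\psi$ acts on rows. Given the scales and the $u_b$, the row $\Xi_{i:}$ is $N(0,\nu I_n)$ with $\nu=\sum_bs_b^2u_{bi}^2$. For a smooth, compactly supported function $\phi$ of this row, Gaussian integration by parts under each of the two conditionings gives
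\[
\E\big[\phi\,(\Xi\Gamma^{-1})_{ij}\big]=\E\,\partial_j\phi=\E\big[\phi\,\Xi_{ij}/\nu\big].
\]
Both factors multiplying $\phi$ are square integrable, so the outer equality extends to all square integrable $\phi$. Hence $J=\E[\psi(\Xi)_{ij}\,\Xi_{ij}/\nu]$ and $J^2\le\E\psi(\Xi)_{ij}^2\,\E[1/\nu]$. Summing over $i,j$ proves \eqref{eq:elem}. For columns, exchange the roles of $u_b$ and $v_b$ in the definition of $\nu$. \qed

\medskip
\noindent\emph{Corollary~\ref{cor:pareto}.} Let $q=2/p>1$. Then $s_b^2=K^{-2}U_b^{-q}$, where $U_b$ is the $b$-th smallest of $K$ uniform variables on $[0,1]$. The moments of the beta distribution give $\E U_b^{-q}\le C(q)(K/b)^q$ for $b\ge2q$, and $\E U_b^{q}\le C(q)(b/K)^q$ for all $b$. For $k\ge2q$, Markov's inequality gives
\[
\Su_k\le4\E S_k\lesssim K^{q-2}k^{1-q}.
\]
For $1\le k\le(K-1)/2$, the inequality $S_k\ge(k+1)s_{2k+1}^2$ gives $\Sl_k\gtrsim K^{q-2}k^{1-q}$. Take $k=\lfloor n/2\rfloor$ in the first bound, and $k=n+1$ and $k=2$ in the second. \qed

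\section{Proof of Theorem~\ref{thm:both}}

On this instance $S_{n/2}=1$ and $S_2\ge(n/2-2)\kappa_0/n\ge\kappa_0/4$. The bounds for elementary rules and for $\psi_{1/2}$ follow from Theorem~\ref{thm:risk} with $\theta=1/4$.

Let $E=B^{1-2\alpha}$. Its first $n/4$ diagonal entries are $1$, and the others are $\varepsilon=\kappa_0^{-(1-2\alpha)/2}$. The final factor $E$ in $\psi_\alpha$ does not affect the risk, so we study $\psi(G)=\Orth(GE)$. By sign and permutation symmetry, $\mathcal J$ multiplies each column by a scalar, and the first $n/4$ columns share one scalar $J_1$. Every column of $\psi(\Xi)$ has unit length, so
\begin{equation}\label{eq:j1}
\Risk(\psi_\alpha)\ge\frac n{4J_1^2}.
\end{equation}

\emph{Step 1: reduction to the covariance.} Let $Y=\Xi E$ and $\widetilde\Gamma=E\Gamma E$. Since $\Xi\Gamma^{-1}=Y\widetilde\Gamma^{-1}E$, we have $mJ_1=\E(|Y|\widetilde\Gamma^{-1})_{jj}$ for $j\le n/4$. Given $\Gamma$, the rows of $Y$ are independent $N(0,\widetilde\Gamma)$ vectors. By sign symmetry, $\E[\,|Y|\mid\Gamma]$ is diagonal in an eigenbasis of $\widetilde\Gamma$. By operator concavity of the square root, it lies between $0$ and $(m\widetilde\Gamma)^{1/2}$. Therefore
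\begin{equation}\label{eq:j1b}
0\le J_1\le\frac4{n\sqrt m}\,\E\sum_{j\le n/4}(\widetilde\Gamma^{-1/2})_{jj}.
\end{equation}

\emph{Step 2: directions of small noise avoid the first columns.} Let $s=\sqrt{\kappa_0/n}$. Stack the vectors $v_b$ of the large examples as the rows of $[V_1\ V_2]$, where $V_1$ is $\frac n2\times\frac n4$. Stack the others as the rows of the $2n\times n$ matrix $V_3$. Let $z=(x,y)$ be a unit eigenvector of $\widetilde\Gamma$, with $x\in\R^{n/4}$. Its eigenvalue is
\[
\lambda=s^2\|V_1x+\varepsilon V_2y\|^2+\frac1{2n}\|V_3Ez\|^2 .
\]
The two terms give, respectively,
\[
\|x\|\le\|V_1^\dagger\|\big(\sqrt\lambda/s+\varepsilon\|V_2\|\big),\qquad \lambda^{-1/2}\le\sqrt{2n}\,\|V_3^\dagger\|/\varepsilon ,
\]
where $\dagger$ denotes the pseudoinverse. Now use $\|x\|\le1$ and $\min\{1,(a+b)^2\}\le2a+2b^2$ for $a,b\ge0$:
\begin{equation}\label{eq:eig}
\frac{\|x\|^2}{\sqrt\lambda}\le\frac{2\|V_1^\dagger\|}s+2\varepsilon\sqrt{2n}\,\|V_1^\dagger\|^2\|V_2\|^2\|V_3^\dagger\| .
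\end{equation}
The three Gaussian matrices are independent. For $n\ge16$, the standard bounds in \cite[Section 10]{hmt} give $\E\|V_1^\dagger\|^2\le C/n$, $\E\|V_3^\dagger\|^2\le C/n$ and $\E\|V_2\|^2\le Cn$. Since $1/(s\sqrt n)=\kappa_0^{-1/2}\le\varepsilon$, the right side of \eqref{eq:eig} has expectation at most $C\varepsilon$.

The sum in \eqref{eq:j1b} equals the sum of $\|x\|^2/\sqrt\lambda$ over the $n$ eigenvectors. So $J_1\le C\varepsilon/\sqrt m$, and \eqref{eq:j1} gives $\Risk(\psi_\alpha)\ge mn/(C\varepsilon^2)$. \qed

\section{Proof of Proposition~\ref{prop:calib}}

In each round $Y=A^\top\bar\Xi B^\top$, where $\bar\Xi$ is the difference of two independent noise matrices. It is orthogonally invariant, and it is almost surely nonzero because $m\ge2$. Let $a_i$ be the $i$-th column of $A$, and define $\xi_i$ by
\[
\log\|Y_{i:}\|^2=\log\|a_i\|^2+\log\frac{\|\bar\Xi B^\top\|_F^2}m+\log\xi_i .
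\]
The middle term is common to all rows and cancels exactly when $l$ is centered.

By left invariance, all $\xi_i$ have the same law. It is the law of $\sum_j\pi_j\,mu_j^2$, where $u$ is uniform on the unit sphere of $\R^m$ and $\pi$ is an independent probability vector. So $\E\xi_i=1$. Writing a standard Gaussian vector as $z=\|z\|u$ and using Jensen's inequality twice,
\[
\E\xi_i^{-1/4}\le\E(mu_1^2)^{-1/4}\le\E|z_1|^{-1/2}<2 .
\]
Thus $\E\exp(|\log\xi_i|/4)\le3$, whatever the law of the noise. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$ all $m$ empirical means of $\log\xi_i$ are within $\frac12\log2$ of their common expectation. On this event,
\[
\frac1{\sqrt2}\,\frac{\bar a}{\|a_i\|}\le L_{ii}\le\sqrt2\,\frac{\bar a}{\|a_i\|},\qquad \bar a=\Big(\prod_i\|a_i\|\Big)^{1/m}.
\]
After dividing $L$ by the deterministic number $\sqrt2\,\bar a\|\widehat A\|$, we have $\|AL\|\le1$ and $\sigma_{\min}(AL)\ge1/(2\cond\widehat A)$. The same argument applies to the columns of $Y$ and the rows of $B$. \qed

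\end{document}
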